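# Minimax Localization of Change Points in Functional Linear Regression with an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a functional linear model whose slope is piecewise constant in time and lies in the unit ball of a reproducing kernel Hilbert space. We ask how well its change points can be located when the kernel $K$ is not given. There are of order $n/\Delta$ changes, of size at least $\kappa$ and spacing at least $\Delta$. All that is known is that $K$ is bounded and that the eigenvalues of $K^{1/2}\Sigma K^{1/2}$ are at most $l^{-2r}$, where $\Sigma$ is the covariance of the covariate and $r>1$. For independent observations under sixth-moment conditions, the minimax accuracy for locating all but a vanishing fraction of the changes is

$$
\frac1{\kappa^{2}}+\frac1{\Delta\kappa^{4+1/r}}+\frac1{n\kappa^{6}}+\frac{\mathbf 1\{n\Delta\kappa^{6+1/r}\le 1\}}{n\Delta^{2}\kappa^{12}},
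$$

truncated at $\Delta$, for small $\kappa$ and up to multiplying $\kappa$ by a power of $\log n$. The last two terms are the price of not knowing the kernel, and they cease to matter once there are $\kappa^{-2}$ changes. Because of the indicator, a logarithmic increase of $\kappa$ can improve the accuracy by a power of $n$. If every change must be located, the rate is $\kappa^{-2}+(\Delta\kappa^6)^{-1}$, whatever $r$ and the number of changes. The lower bounds hold for Gaussian data with known covariance. The upper bounds are attained by one procedure that uses neither $K$ nor $\Sigma$.

## 1 Introduction

There are two common ways to regularize a regression on a random curve. One reduces the curve to a few features computed from the data, such as its principal component scores. The other places the slope in a reproducing kernel Hilbert space (RKHS) chosen by the analyst. Cai and Yuan (2012) showed that the second approach predicts at the optimal rate even when the kernel and the covariance have unrelated eigenfunctions. It does, however, receive an input that the first does not, namely the correct kernel.

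In this paper, we measure what that input is worth for change point estimation. We observe $\{(y_j,X_j)\}_{j=1}^n$ with

$$
y_j=\langle \beta_j^*,X_j\rangle+\varepsilon_j, \tag{1}
$$

where the inner product is that of $\mathcal L^2[0,1]$. There are integers $0=\eta_0<\eta_1<\dots<\eta_{\mathcal K+1}=n$ such that $\beta^*_j$ is constant on each $(\eta_k,\eta_{k+1}]$. The size $\kappa_k$ of the $k$-th change is defined by $\kappa_k^2=\mathbb E\langle X_1,\beta^*_{\eta_k+1}-\beta^*_{\eta_k}\rangle^2$. We write $\kappa$ and $\Delta$ for lower bounds on the sizes and on the segment lengths.

This model was studied by Kumar, Xu, Cho and Wang (2024), for strongly mixing data. Their algorithm, FRBS, is given a kernel $K$ whose RKHS contains the slopes and for which $K^{1/2}\Sigma K^{1/2}$ has eigenvalues of order $l^{-2r}$. Apart from logarithms, they require

$$
\kappa^2\Delta^2\gg n^{1+1/(2r+1)}\qquad\text{and}\qquad \kappa^2\gg\Delta^{-r/(2r+1)}. \tag{2}
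$$

The first condition is used for consistency, and the second is added to obtain the accuracy $\kappa_k^{-2}$ and a limit law. Their lower bound is of order $\kappa^{-2}$, which is the accuracy available when the slopes themselves are known. It therefore cannot tell whether the kernel is needed.

Two effects compete when the kernel is withheld. It can point in any direction, so a single jump becomes much harder to find. But it is common to all segments, so many jumps may reveal it together even if none is visible alone. The first condition in (2) becomes more demanding as $n/\Delta$ grows. Here a large $n/\Delta$ is a resource.

The closest earlier results are of two kinds. The first treats one change at a time. Korostelev and Lepski (2008) found the localization rate for a mean change in many Gaussian channels. Fischer and Picard (2020) considered Sobolev smoothness in a known basis, and Cho and Li (2025) treated sparse and dense changes in high-dimensional regression. Our first two terms are what the multichannel formula suggests for $\kappa^{-1/r}$ channels. They correspond to the classical nonparametric testing rate (Ingster and Suslina, 2003), and we claim no novelty for their form.

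The second kind pools information through a spectral step. Ndaoud (2022) does this for two-component mixtures. Zhang and Weinberger (2022) and Karagulyan and Ndaoud (2024) do it for a mean that switches between $\pm\theta$. Kong et al. (2020) and Tripuraneni et al. (2021) estimate a subspace shared by many regression tasks. The underlying spectral threshold is well understood (Baik et al., 2005; Cai and Zhang, 2018; Banks et al., 2018). In these works the rank and the dimension are parameters of the model. In (1) neither is given: the least favourable kernel and covariance choose both, as functions of $\kappa$, and this choice produces the last two terms of our rate. We know of no earlier minimax result for (1) with an unknown kernel.

### 1.1 List of contributions

The statements below concern independent observations under Assumptions 1–3, and hold up to logarithmic factors.

- We determine the minimax accuracy for locating almost all changes, and for locating all of them, when the kernel is unknown. In particular, for every $r>1$, the first condition in (2) is not sufficient for consistency without the kernel.

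- We find how many changes it takes to replace the kernel. As their number grows, the smallest $\kappa^2$ at which almost all can be located moves from $\Delta^{-2/3}$ to $\Delta^{-4r/(4r+1)}$, through three regimes.

- We show that the minimax accuracy can jump. For $r\ge3/2$ and a suitable spacing, it passes at $\kappa^2\asymp n^{-1/2}$ directly from the trivial order $\Delta$ to the known-slope order $\kappa^{-2}$.

### 1.2 Basics of RKHS

We identify a continuous nonnegative definite kernel $K$ on $[0,1]^2$ with its integral operator. The unit ball of its RKHS $\mathcal H(K)$ is $\{K^{1/2}f:\|f\|\le1\}$. If $\sup_tK(t,t)\le1$, then $\operatorname{tr}K\le1$ and $\|\beta\|\le\|\beta\|_{\mathcal H(K)}$. If $K=\sum_i u_i\otimes u_i$, then $\|\sum_i a_iu_i\|^2_{\mathcal H(K)}\le\sum_ia_i^2$.

### 1.3 Notation and organization

We write $S[f,g]=\langle Sf,g\rangle$. The symbol $\|\cdot\|$ denotes the Euclidean, $\mathcal L^2$ or operator norm, $\|\cdot\|_F$ the Hilbert–Schmidt norm, and $\preceq$ the semidefinite order. Constants $c,C>0$ depend only on $r$ and on the constant $c_0$ of Assumption 1, and may vary between occurrences. Throughout, $\ell=\log n$.

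Section 2 describes the estimator, Section 3 states the results and Section 4 discusses their scope. The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

## 2 Change point estimation

Our procedure builds a dictionary of directions and then scans the projections of $y_jX_j$ on them. Scanning $y_jX_j$ follows Cho and Li (2025), and projecting before scanning follows Wang and Samworth (2018). The inputs are $\Delta$ and $c_0$. Given the inner products of the curves, the running time is polynomial in $n$.

Let $L=2c_0^2$ and $\widetilde X_j=X_j\mathbf 1\{\|X_j\|\le L\}$. Let $\widetilde y_j$ be $y_j$ clipped to $[-\Delta^{1/8},\Delta^{1/8}]$, and put $Z_j=\widetilde y_j\widetilde X_j$. For $i=0,\dots,4$, *fold* $i$ consists of the indices $j\equiv i \pmod 5$.

Set $\mathfrak m=5\lfloor\Delta/10\rfloor$, $N=\lfloor n/\mathfrak m\rfloor-2$ and $I_b=(b\mathfrak m,(b+1)\mathfrak m]$. For $1\le b\le N$, let $D_b^{(i)}$ be the fold-$i$ average of $Z_j$ over $I_{b+1}$ minus its fold-$i$ average over $I_{b-1}$.

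### Step 1: a dictionary of directions

Let $\widehat S$ be the average of $\widetilde X_j\otimes\widetilde X_j$ over fold 0. For $d\in\{2,4,8,\dots\}$ with $d\le n^{2/3}$, let $P_d$ be the spectral projection of $\widehat S$ for the band $(L^2/d,\,2L^2/d]$. Its rank is below $d$ because $\operatorname{tr}\widehat S\le L^2$. We may therefore choose a linear map $T_d:\mathcal L^2\to\mathbb R^d$ with $T_d^*T_d=dP_d$.

> **Algorithm 1.** Start with the set $\mathcal W$ of all $D_b^{(0)}/\|D_b^{(0)}\|$ with $D_b^{(0)}\neq0$. For every power of two $\tau\in[1/n,1]$, every band $d$ and every integer $1\le s\le\min(N,d)$:
>
> 1. For $i=1,2,3$, form the $N\times d$ matrix $Y_i$ with rows $T_dD_b^{(i)}\,\mathbf 1\{\|D_b^{(0)}\|\le\tau\}$.
> 2. If $N\le d$, let $\Pi$ project on the $s$ leading eigenvectors of $Y_1Y_2^\top+Y_2Y_1^\top$, and set $\widehat Y=\Pi Y_3$. If $N>d$, use $Y_1^\top Y_2+Y_2^\top Y_1$ instead, and set $\widehat Y=Y_3\Pi$.
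> 3. For every nonzero row $\widehat g$ of $\widehat Y$, add $T_d^*\widehat g/\|\widehat g\|$ to $\mathcal W$.

The threshold $\tau$ sets aside large jumps, which are easy to locate. Since the bands are estimated, such jumps could otherwise leak into other bands and raise the rank of $\mathbb EY_i$.

### Step 2: scanning

Take $w\in\mathcal W$ and an interval of length at least $\ell^2$. Split its fold-4 values $\langle w,Z_j\rangle$ into $\lceil40\ell\rceil$ nearly equal groups, and let $\widehat\mu_w$ be the median of the group means. Flag an interval $(x-t,x+t]\subset(0,n]$ with $t\ge\ell^2$ if

$$
\max_{w\in\mathcal W}\big|\widehat\mu_w((x-t,x])-\widehat\mu_w((x,x+t])\big|>\ell/\sqrt t .
$$

Go through the flagged intervals from shortest to longest, and keep each one that is disjoint from those already kept. The output $\widehat{\mathcal B}$ is the set of their centres. The preference for short intervals is taken from Baranowski et al. (2019).

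## 3 Theoretical properties

Fix $r>1$ and $c_0\ge2$. Let $0<\kappa\le1$, and let $n$ and $\Delta$ be positive integers with $3\Delta\le n$.

**Assumption 1.** The pairs $(X_j,\varepsilon_j)$ are i.i.d. The covariate is centred with covariance $\Sigma$, and satisfies $\mathbb E\|X_j\|^2\le1$ and $\mathbb E\langle X_j,f\rangle^6\le c_0^6\,\Sigma[f,f]^3$ for all $f$. The noise satisfies $\mathbb E[\varepsilon_j\mid X_j]=0$ and $\mathbb E\varepsilon_j^6\le c_0^6$.

**Assumption 2.** There exists a continuous kernel $K$ with $\sup_tK(t,t)\le1$ such that $\|\beta_j^*\|_{\mathcal H(K)}\le1$ for all $j$, and the eigenvalues of $K^{1/2}\Sigma K^{1/2}$ satisfy $\mathfrak s_l\le l^{-2r}$.

**Assumption 3.** Every $\kappa_k$ is at least $\kappa$, every segment has length at least $\Delta$, and $\mathcal K\ge n/(6\Delta)$.

Let $\mathfrak P$ be the class of all laws satisfying these assumptions. The kernel varies over $\mathfrak P$, so an estimator cannot use it. The jumps may have very different sizes.

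For $0\le h<\Delta/2$, let $\mathcal K_h$ be the number of true change points within distance $h$ of an estimated set $\widehat{\mathcal B}$. Our loss counts missed changes and surplus estimates:

$$
\operatorname{Err}_h=\min\Big\{1,\ \frac{(\mathcal K-\mathcal K_h)+(|\widehat{\mathcal B}|-\mathcal K_h)}{\mathcal K}\Big\}.
$$

Thus $\operatorname{Err}_h=0$ exactly when $|\widehat{\mathcal B}|=\mathcal K$ and $\max_k|\widehat\eta_k-\eta_k|\le h$. Define

$$
\rho_0(\kappa)=\frac1{\kappa^2}+\frac1{\Delta\kappa^{4+1/r}},\qquad
\rho_{\rm all}(\kappa)=\frac1{\kappa^2}+\frac1{\Delta\kappa^6},
$$

$$
\rho(\kappa)=\rho_0(\kappa)+\frac1{n\kappa^6}+\frac{\mathbf 1\{n\Delta\kappa^{6+1/r}\le1\}}{n\Delta^2\kappa^{12}} .
$$

Note that $\rho(a\kappa)\le a^{-2}\rho(\kappa)$ for $a\ge1$, and likewise for $\rho_{\rm all}$.

### 3.1 Lower bounds

**Theorem 1.** There are constants $c,C,\kappa_0>0$, depending only on $r$, such that the following hold for $\kappa\le\kappa_0$. The infima are over all estimators.

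A. *(Almost all changes.)* If $h\le c\min\{\Delta,\rho(C\kappa)\}$, then $\inf_{\widehat{\mathcal B}}\sup_{\mathfrak P}\mathbb E\operatorname{Err}_h\ge1/8$.

B. *(All changes.)* If $h\le c\min\{\Delta,\rho_{\rm all}(\kappa)\}$, then $\inf_{\widehat{\mathcal B}}\sup_{\mathfrak P}\mathbb P(\operatorname{Err}_h>0)\ge1/4$.

C. *(Known kernel.)* If $h\le c\min\{\Delta,\rho_0(\kappa)\}$, then the conclusion of A holds on a subclass with a single known kernel.

Each bound already holds on a subclass in which $X_j$ is Gaussian with a known covariance, $\varepsilon_j\sim N(0,1)$ is independent of $X_j$, and $c\,l^{-2r}\le\mathfrak s_l\le l^{-2r}$.

These subclasses satisfy Assumptions 1 and 2 of Kumar et al. (2024). Theorem 1 therefore also applies to their time series model.

### 3.2 Matching upper bounds

**Theorem 2.** Let $n\ge n_0(r,c_0)$ and $\bar\kappa=\kappa/\log^4n$. The estimator of Section 2 has the following properties.

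A. *(Almost all changes.)* If $\rho(\bar\kappa)\le h<\Delta/2$, then $\sup_{\mathfrak P}\mathbb E\operatorname{Err}_h\le C/\log n$.

B. *(All changes.)* If $\rho_{\rm all}(\bar\kappa)\le h<\Delta/2$, then $\sup_{\mathfrak P}\mathbb P(\operatorname{Err}_h>0)\le C/n$. This part does not need $\mathcal K\ge n/(6\Delta)$.

The following informal picture explains $\rho$. Suppose that $\Sigma$ has $d$ eigenvalues of order $1/d$, and that the kernel confines the jumps to a $p$-dimensional subspace of their eigenspace. Boundedness of $K$ requires $pd\lesssim\kappa^{-2}$, and the eigenvalue condition requires $p\lesssim\kappa^{-1/r}$. With $d$ as large as allowed, the subspace can be learned from all segments together when $p\lesssim n\Delta\kappa^6$. The least favourable kernel takes $p$ just above this value. Once $n\Delta\kappa^6$ exceeds $\kappa^{-1/r}$, that choice is no longer admissible, and the fourth term disappears at once.

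### 3.3 The price of the kernel

Define

$$
\kappa_*^2=\begin{cases}
\Delta^{-2/3}(n/\Delta)^{-1/6}, & n/\Delta\le\Delta^{4/(6r-1)},\\[2pt]
(n\Delta)^{-2r/(6r+1)}, & \Delta^{4/(6r-1)}\le n/\Delta\le\Delta^{4r/(4r+1)},\\[2pt]
\Delta^{-4r/(4r+1)}, & n/\Delta\ge\Delta^{4r/(4r+1)}.
\end{cases}
$$

The middle range is nondegenerate exactly because $r>1$.

**Corollary 1.** If $\kappa\le c\kappa_*$, every estimator has $\sup_{\mathfrak P}\mathbb E\operatorname{Err}_{c\Delta}\ge1/8$. If $\kappa\ge\kappa_*\log^5n$ and $n$ is large, our estimator has $\sup_{\mathfrak P}\mathbb E\operatorname{Err}_{\Delta/\log n}\le C/\log n$.

*Proof.* Comparing exponents shows that $\kappa_*^2$ is the larger of the third expression and the minimum of the first two. Below $\kappa_*$, the second or fourth term of $\rho$ exceeds $\Delta$. Above $\kappa_*$, all four terms are at most $\Delta$, so $\rho(\kappa_*\ell)\le C\Delta/\ell^2$. Apply Theorems 1A and 2A. ∎

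If $n/\Delta\ge\kappa^{-2}$, then $\min\{\Delta,\rho\}\le2\min\{\Delta,\rho_0\}$. Indeed, the third term of $\rho$ is then at most the second, and the indicator can be nonzero only when the second term is at least $\Delta$. By Theorem 1C, about $\kappa^{-2}$ changes are thus a full substitute for the kernel in the minimax sense, up to logarithms.

**Corollary 2 (all or nothing).** Let $r\ge3/2$ and $\Delta=\lfloor n^{(2r+1)/(4r)}\rfloor$, with $n$ large. If $\kappa\le cn^{-1/4}$, every estimator has $\sup_{\mathfrak P}\mathbb E\operatorname{Err}_{c\Delta}\ge1/8$. If $\kappa\ge2n^{-1/4}\log^4n$, our estimator has $\sup_{\mathfrak P}\mathbb E\operatorname{Err}_h\le C/\log n$ for $h=3\kappa^{-2}\log^8n$.

*Proof.* At the argument $n^{-1/4}$, the indicator equals one and the fourth term is at least $n^{1-1/(2r)}\ge\Delta$. At any argument $\bar\kappa\ge2n^{-1/4}$, the indicator vanishes and each other term is at most $\bar\kappa^{-2}$. ∎

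For example, when $r=2$ the accuracy drops from $n^{5/8}$ to $n^{1/2}$ while $\kappa$ grows by a logarithmic factor.

We can now say which part of (2) relies on the kernel. For $\Delta\asymp n$, its first condition allows $\kappa^2=n^{-a}$ with $2/3<a<2r/(2r+1)$, a nonempty range for every $r>1$. By Corollary 1, no method that is not given the kernel is uniformly consistent there. This covers principal component methods, high-dimensional regression on a grid, and any data-driven choice of kernel.

If both conditions in (2) hold, then $\Delta\ge\sqrt n$ and $\Delta\kappa^4\ge\Delta^{1/(2r+1)}$. For independent data, Theorem 2B then locates every change to within $2\kappa^{-2}\log^8n$ with no kernel at all.

## 4 Discussion

We have determined the cost of not knowing the kernel, up to logarithmic factors. Many changes can remove this cost for almost all change points, but not for the worst one.

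Our results have three limitations. The upper bounds are proved for independent observations, and we do not know whether they persist under the polynomial $\alpha$-mixing of Kumar et al. (2024). Theorem 2A needs of order $n/\Delta$ changes; with far fewer, the matrices $\mathbb EY_i$ are sparse as well as nearly of low rank, and the answer may differ. Finally, the lower bounds are worst-case statements in which the kernel and covariance depend on $(n,\Delta,\kappa)$. They do not preclude cheap adaptation over a small known family of kernels.

## Appendix A. Proof of Theorem 1

Let $J=\lfloor n/(3\Delta)\rfloor$ and $c_1=\min\{1/4,\,2^{-r},\,1/\sum_{l\ge1}l^{-r}\}$. Call a matrix $V\in\mathbb R^{d\times p}$ *admissible* if

$$
\|V\|\le c_1p^{-r}\quad\text{and every row of $V$ has norm at most }c_1/d. \tag{3}
$$

By Lemma A.1 below, a regression on $x\sim N(0,I_d)$ with coefficients $Va$, $\|a\|\le1$, is then an instance of our model.

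A *prior* consists of fixed $d$ and $p$, a random admissible $V$, and random vectors $a_1,\dots,a_{2J}$ in the unit ball of $\mathbb R^p$. We require that the vectors $\theta_b=Va_b$ be exchangeable and satisfy $\kappa\le\|\theta_b\|\le C\kappa$.

Let $Q_\theta$ be the law of $(x,\,x^\top\theta+\varepsilon)$, where $\varepsilon\sim N(0,1)$ is independent of $x$. Given the $\theta_b$, draw a $2J\times3\Delta$ array of independent observations whose entries in row $b$ have law $Q_{\theta_b}$. Let $F$ be the Kullback–Leibler divergence of the marginal law of this array from $Q_0^{\otimes6J\Delta}$. Lemma A.2 shows that the conclusion of part A holds whenever

$$
h\le c\min\{\Delta,\,n/F\}. \tag{4}
$$

It suffices to give one prior for each term of $\rho$.

**Step 1: a second-moment bound.** Let $\Lambda_\theta=dQ_\theta/dQ_0$. For $\|\theta\|,\|\theta'\|\le C\kappa$ and small $\kappa$,

$$
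\mathbb E_{Q_0}\Lambda_\theta\Lambda_{\theta'}=\mathbb E\,e^{(x^\top\theta)(x^\top\theta')}
=\big\{(1-\theta^\top\theta')^2-\|\theta\|^2\|\theta'\|^2\big\}^{-1/2}\le e^{\theta^\top\theta'+C\kappa^4}.
$$

Since $\mathrm{KL}\le\log(1+\chi^2)$, it follows that

$$
F\le Cn\kappa^4+\log\Phi,\qquad \Phi=\mathbb E\exp\Big(3\Delta\sum_{b=1}^{2J}\theta_b^\top\theta_b'\Big),
$$

where primes denote an independent copy of the prior.

Because $n\ge\Delta$, each term of $\rho(\kappa)$, truncated at $\Delta$, is at most $\kappa^{-3}$. The summand $Cn\kappa^4$ is therefore harmless in (4). We only need $n/\log\Phi$ to be at least a constant times the term in question.

**Step 2: the first two terms.** Take $d=p=1$, $V=\kappa$ and $a_b=1$. Then $F\le Cn\kappa^2$, which gives $\kappa^{-2}$.

Next take $d=p=\lfloor(c_1/\kappa)^{1/r}\rfloor$ and $V=\kappa I_d$. Let the $a_b$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Condition (3) holds, and $\cosh u\le e^{u^2/2}$ gives

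$$
\log\Phi\le Jd\,(3\Delta\kappa^2/d)^2\le Cn\Delta\kappa^{4+1/r}.
$$

This gives the second term. In both priors $V$, and hence the kernel, is deterministic. This proves part C.

**Step 3: the third term.** Take $p=1$, $d=\lfloor c_1^2/\kappa^2\rfloor$ and $a_b=1$. Let $V$ be uniform on $\{\pm\kappa d^{-1/2}\}^d$. Again (3) holds, and

$$
\log\Phi\le\tfrac d2\,(6J\Delta\kappa^2/d)^2\le Cn^2\kappa^6 .
$$

**Step 4: the fourth term.** Put $q=n\Delta\kappa^6$. The third term is $\Delta/q$, and the fourth is $n/q^2$ when present. We choose an absolute constant $C_1\ge1$, then $C_2$, then $C_3$, each sufficiently large, and finally $\kappa_0$. The constant $C$ of part A is $C_3$.

If $q<1$, the third term exceeds $\Delta$. If $q>J/(2C_2)$, it is at least a constant times the fourth. If the indicator in $\rho(C_3\kappa)$ vanishes, nothing remains to be proved. We may thus assume that

$$
1\le q\le J/(2C_2),\qquad q\le C_3^{-6}\kappa^{-1/r}.
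$$

Set $p=\lceil C_2q\rceil$ and $d=\lfloor c_1^2/(2p\kappa^2)\rfloor$. Then $p\le J$ and $p\le2C_2C_3^{-6}\kappa^{-1/r}$. For large $C_3$ we also have $p\le\kappa^{-1}\le d$, $pd\ge c_1^2/(4\kappa^2)$ and $J\le n\le\kappa^{-7}$.

Let $U\in\{\pm1\}^{d\times p}$ and $A\in\{\pm1\}^{2J\times p}$ have independent uniform entries. Write $A_b\in\mathbb R^p$ for the rows of $A$, and consider the event

$$
\mathcal E=\Big\{\|U\|^2\le C_1d,\quad\|A\|^2\le C_1J,\quad\min_b\|UA_b\|^2\ge pd/2\Big\}.
$$

A random $k\times p$ sign matrix has expected norm at most an absolute constant times $\sqrt k+\sqrt p$ (Vershynin, 2018, Section 4.4). So the first two conditions hold together with probability at least $3/4$. Given $A_b$, the variable $\|UA_b\|^2/p$ is a sum of $d$ independent nonnegative variables with mean 1 and second moment at most 3. It falls below $d/2$ with probability at most $e^{-d/24}$. Hence $\mathbb P(\mathcal E)\ge1/2$ for small $\kappa_0$.

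Our prior draws $(U,A)$ conditionally on $\mathcal E$ and sets

$$
V=\kappa\sqrt{2/d}\;U,\qquad a_b=A_b/\sqrt p .
$$

The rows of $V$ have norm $\kappa\sqrt{2p/d}\le c_1/d$. Also $\|V\|\le\sqrt{2C_1}\,\kappa\le c_1p^{-r}$ for large $C_3$. The $\theta_b$ are exchangeable and satisfy $\kappa\le\|\theta_b\|\le\sqrt{2C_1}\,\kappa$. So this is a prior.

Let $t=6\Delta\kappa^2/(pd)$ and $\gamma=C_1t^2d$. For large $C_2$,

$$
C_1\gamma J=\frac{36C_1^2J\Delta^2\kappa^4}{p^2d}\le\frac{48C_1^2}{c_1^2}\cdot\frac qp\le\frac12 . \tag{5}
$$

The exponent in $\Phi$ is $t\langle U,U'A'^\top A\rangle_F$. Fix $(U',A')\in\mathcal E$, and drop the conditioning on $(U,A)$ at the cost of a factor 2. Averaging over $U$ gives at most $\exp(\gamma\|A'^\top A\|_F^2/2)$.

Let $\alpha$ be one of the $p$ independent columns of $A$, and let $g\sim N(0,I_p)$. Then

$$
\mathbb E\,e^{\gamma\|A'^\top\alpha\|^2/2}=\mathbb E\,e^{\sqrt\gamma\,\alpha^\top A'g}\le\mathbb E\,e^{\gamma\|A'g\|^2/2}=\det(I-\gamma A'^\top A')^{-1/2}\le e^{2\gamma Jp}.
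$$

The last inequality uses $\gamma\|A'\|^2\le1/2$, from (5), and $\|A'\|_F^2=2Jp$. Therefore $\log\Phi\le\log2+2\gamma Jp^2\le Cq^2$. This gives the fourth term and completes part A.

**Step 5: part B.** On $(0,3\Delta]$, use the construction of Lemma A.2 for sample size $3\Delta$, so that $J=1$. Take either the first prior of Step 2 or the prior of Step 3. In each later complete period of length $3\Delta$, put the fixed slope $\beta^\circ$ of Lemma A.1 on the first $\Delta$ points. Put slope zero on the remaining points.

The resulting laws lie in $\mathfrak P$. The later observations are independent of the first period and have a fixed law. By the proof of Lemma A.2, the bit $\omega_1$ is misidentified with probability at least $1/4$ when $h\le c\min\{\Delta,\rho_{\rm all}(\kappa)\}$. This forces $\operatorname{Err}_h>0$. ∎

### A.1 Technical results for the proof of Theorem 1

**Lemma A.1.** For each $d$ there is a centred Gaussian curve $X$, made of $x\sim N(0,I_d)$ and an independent component $X^\circ$, with $\mathbb E\|X\|^2\le1$ and the following property. For each admissible $V$ there is a kernel $K_V$ as in Assumption 2, with $\mathfrak s_l\ge c_1^2l^{-2r}/16$, whose unit ball contains:

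- for every $\|a\|\le1$, a slope $\beta$ with $\langle X,\beta\rangle=x^\top Va$;
- a slope $\beta^\circ$, not depending on $V$, with $\Sigma[\beta^\circ,\beta^\circ]=c_1^2/16$.

*Proof.* For $k\le d$, let $\phi_k(t)=\sin(2\pi dt)$ on $[\frac{k-1}{2d},\frac k{2d}]$ and zero elsewhere. For $l\ge1$, let $\psi_l(t)=\sin(2\pi lt)\mathbf 1\{t\ge1/2\}$. These functions are continuous and orthogonal, with $\|\phi_k\|^2=1/(4d)$ and $\|\psi_l\|^2=1/4$.

Let $X^\circ$ have covariance $K^\circ=c_1\sum_ll^{-r}\psi_l\otimes\psi_l$, and define

$$
X=\sum_kx_k\phi_k+X^\circ,\qquad u_i=4d\sum_kV_{ki}\phi_k,\qquad K_V=\sum_{i\le p}u_i\otimes u_i+K^\circ .
$$

Then $\mathbb E\|X\|^2\le1/2$. The row condition in (3) and the choice of $c_1$ give $K_V(t,t)\le1$. Take $\beta=\sum_ia_iu_i$ and $\beta^\circ=\sqrt{c_1}\,\psi_1$.

The nonzero eigenvalues of $K_V^{1/2}\Sigma K_V^{1/2}$ are those of $V^\top V$, together with the numbers $c_1^2l^{-2r}/16$. In each list the $i$-th largest is at most $c_1^2i^{-2r}$. Hence $\mathfrak s_l\le c_1^2(l/2)^{-2r}\le l^{-2r}$. ∎

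The next lemma combines Assouad's method with a chain-rule argument of the kind behind Han's inequality.

**Lemma A.2.** For any prior, small $\kappa$ and $h$ as in (4), every estimator has $\sup_{\mathfrak P}\mathbb E\operatorname{Err}_h\ge1/8$.

*Proof.* By convexity, $F\le CJ\Delta\kappa^2$. So $m=\lfloor\min\{\Delta,J\Delta/(2F)\}\rfloor$ is at least 1, and $h<m/2$ if $c$ is small.

For $\omega\in\{0,1\}^J$, consider the periods $(3(b-1)\Delta,3b\Delta]$, $b\le J$. Give coefficient $\theta_b$ to the first $\Delta+\omega_bm$ points of period $b$, and coefficient zero to all other points. By Lemma A.1 this law is in $\mathfrak P$, with $\mathcal K=2J-1$. Let $\mathbb P_\omega$ be its average over the prior. The components $X_j^\circ$ are independent of everything else and can be ignored.

For an entry $O$ of the array and a set $\mathcal S$ of other entries, put

$$
\iota(O\mid\mathcal S)=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(O\mid\mathcal S)\,\|\,Q_0\big)\ge0.
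$$

By convexity, $\iota$ is nondecreasing in $\mathcal S$. Let $\iota_*$ be its value when $\mathcal S$ consists of $2\Delta$ entries from the row of $O$ and $J-1$ other complete rows. By exchangeability this value is well defined.

Expand $F$ row by row with the chain rule. Each of the last $\Delta$ entries in each of the last $J$ rows contributes at least $\iota_*$. Hence $\iota_*\le F/(J\Delta)$.

Now let $\omega$ and $\omega'$ differ only in that $\omega_b=1$ and $\omega_b'=0$. The chain rule expresses $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})$ as a sum of $m$ terms $\iota(O\mid\mathcal S)$. In each, $\mathcal S$ contains fewer than $2\Delta$ entries from the row of $O$ and meets $J-1$ other rows. Thus

$$
\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})\le m\iota_*\le1/2 .
$$

By Pinsker's inequality, when $\omega$ is uniform, any guess of $\omega_b$ is wrong with probability at least $1/4$.

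Guess $\omega_b=1$ if and only if $\widehat{\mathcal B}$ has a point within $h$ of $(3b-2)\Delta+m$. Since $h<m/2$, each wrong guess produces its own missed change, or its own estimate at distance more than $h$ from every change. So $\operatorname{Err}_h$ is at least the number of wrong guesses divided by $2J-1$. Its average is at least $1/8$. ∎

## Appendix B. Proof of Theorem 2

Throughout, $n$ is large. The hypothesis of either part implies

$$
h\ge\bar\kappa^{-2}\ge\ell^8,\qquad\Delta^{-1/2}\le\bar\kappa,\qquad n^{-1/3}\le\bar\kappa . \tag{6}
$$

Put $\xi=\kappa\ell^{-3/2}$ and $\lambda=n^{-2/3}$, so that $\lambda\le\bar\kappa^2\le\xi^2$. We have $n/\Delta\le N\le3n/\Delta$ and $|\mathcal W|\le n^2$.

Write $S=\mathbb E\,\widetilde X_1\otimes\widetilde X_1$ and $\mu_j=\mathbb EZ_j$. Let $\delta_b$ be the average slope over $I_{b+1}$ minus that over $I_{b-1}$. Then $\|\delta_b\|\le\|\delta_b\|_{\mathcal H(K)}\le2$.

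Each $\eta_k$ lies in its own block $I_b$ with $1\le b\le N$, and we call $b$ its *row*. Since $2\mathfrak m\le\Delta$, the slope is constant on each neighbouring block. So for this row, $\delta_b$ is the jump of the slope and $\mathbb ED_b^{(i)}=\mu_{\eta_k+1}-\mu_{\eta_k}$.

We condition on fold 0 and work on the event $\mathcal A$ of Lemma B.1. There

$$
\tfrac12(S+\lambda)\preceq\widehat S+\lambda\preceq2(S+\lambda),\qquad\text{and hence}\qquad\|T_d(S+\lambda)^{1/2}\|\le C. \tag{7}
$$

In particular, $S[w,w]\le C$ for all $w\in\mathcal W$.

**Step 1: it suffices to find directions.** Call $\eta_k$ *served* if some $w\in\mathcal W$ satisfies

$$
|\langle w,\mu_{\eta_k+1}-\mu_{\eta_k}\rangle|\ge4\ell/\sqrt h .
$$

In this step, condition also on folds 1–3. By Lemma B.1(i), the variables $\langle w,Z_j\rangle$ have variance at most $C$. Consider an interval of length $t$ with constant slope. By Chebyshev's inequality, each group mean is within $C\sqrt{\ell/t}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, so is the median, with probability at least $1-n^{-5}$.

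Hence, with probability at least $1-1/n$, all these errors are at most $\ell/(2\sqrt t)$, over all such intervals and all $w$. On this event every flagged interval straddles a change, so $|\widehat{\mathcal B}|\le\mathcal K$.

If $\eta_k$ is served, the interval centred at $\eta_k$ with $t=\lfloor h/2\rfloor$ is flagged. It meets a kept interval that is no longer, whose centre is within $h$ of $\eta_k$. Therefore

$$
\operatorname{Err}_h\le2\,\#\{k:\eta_k\text{ is not served}\}/\mathcal K . \tag{8}
$$

**Step 2: screening.** Fix the threshold $\tau\in(\kappa/2,\kappa]$. Suppose the row of a change has $\|D_b^{(0)}\|>\tau$. Its projected jump in the direction of $D_b^{(0)}$ is at least $\tau-C\ell\Delta^{-1/2}\ge\kappa/4$. By (6), this change is served.

Call a row *retained* if $\|D_b^{(0)}\|\le\tau$. For any retained row, Lemma B.1 gives $\|S\delta_b\|\le2\kappa$, so $(S+\lambda)[\delta_b,\delta_b]\le8\kappa$. Using Lemma B.1 again, with (6) and (7),

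$$
\big\|T_d(\mathbb ED_b^{(i)}-\widehat S\delta_b)\big\|^2\le C\Delta^{-1}+C\ell n^{-1/3}\kappa\le C\xi^2 . \tag{9}
$$

**Step 3: each retained change is visible in some band.** For the row of such a change, $\widehat S[\delta_b,\delta_b]\ge\kappa^2/4-2\lambda$. Eigenvalues of $\widehat S$ outside the bands $d\le\xi^{-2}$ are at most $2L^2\xi^2$, and contribute at most $C\xi^2$ to this form. So one of the at most $C\ell$ bands with $d\le\xi^{-2}$ satisfies

$$
\|T_d\widehat S\delta_b\|^2\ge L^2\langle P_d\widehat S\delta_b,\delta_b\rangle\ge c\kappa^2/\ell .
$$

Assign the change to this band. By (9), the row $g_b=T_d(\mu_{\eta_k+1}-\mu_{\eta_k})$ of $\mathbb EY_3$ then satisfies

$$
\|g_b\|^2\ge c\kappa^2/\ell . \tag{10}
$$

**Step 4: each band is nearly of low rank.** Fix $d\le\xi^{-2}$ and let

$$
p=\big\lceil\min\{(d\xi^2)^{-1},\xi^{-1/r}\}\big\rceil,\qquad\text{so that}\qquad pd\le2\xi^{-2},\quad p\le2\xi^{-1/r}. \tag{11}
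$$

Consider $H=T_d\widehat SK^{1/2}$. Since $\|T_d\widehat S\|^2\le C/d$ and $\operatorname{tr}K\le1$, we have $\|H\|_F^2\le C/d$. By (7), we also have

$$
H^*H\preceq2L^2K^{1/2}\widehat SK^{1/2}\preceq C(K^{1/2}\Sigma K^{1/2}+\lambda).
$$

The squared $(p+1)$-th singular value of $H$ is therefore at most

$$
C\min\{(pd)^{-1},\,p^{-2r}+\lambda\}\le C\xi^2 .
$$

Each $\delta_b$ equals $K^{1/2}f_b$ for some $\|f_b\|\le2$. Let $H_p$ be a best rank-$p$ approximation of $H$. Let $\Theta_0$ have row $H_pf_b$ when $b$ is retained, and zero otherwise. Then $\Theta_0$ has rank at most $p$, and (9) gives

$$
\|\mathbb EY_i-\Theta_0\|_F^2\le CN\xi^2,\qquad i=1,2,3. \tag{12}
$$

**Step 5: denoising.** The matrices $\Xi_i=Y_i-\mathbb EY_i$ are independent. Each observation enters at most two rows, with weight $5/\mathfrak m$. By Lemma B.1(i) and (7),

$$
\mathbb E\langle\Xi_i,M\rangle_F^2\le\sigma^2\|M\|_F^2\quad\text{for all }M,\qquad\sigma^2=C/\Delta. \tag{13}
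$$

Moreover, $\Xi_i$ is a sum of independent centred matrices of norm at most $C\sqrt d\,\Delta^{-7/8}$. Since $d\Delta^{1/4}\le n\le N\Delta$, this is at most $\sigma\sqrt{\min(N,d)}$ if the constant in $\sigma$ is large enough. Lemma B.2 thus applies, after transposing if $N>d$.

For a rank $s$, put $\nu=s\max(N,d)/(N\Delta)$. Decompose $\widehat Y-\mathbb EY_3$ into two parts. The bias part, with rows $u_b$, is the error made by projecting $\mathbb EY_3$. The noise part, with rows $v_b$, is the projection of $\Xi_3$. We claim that $s$ can be chosen so that, with probability at least $1-Cn^{-3}$,

$$
\sum_b\|u_b\|^2\le CN\xi^2\qquad\text{and}\qquad\nu\le C\bar\kappa^4\rho(\bar\kappa). \tag{14}
$$

*Case I: $p^2d\ell^4\le N\Delta^2\xi^4$.* Take $s=\min(2p,N,d)$. Then $p\sigma^2\ell^2\sqrt{Nd}\le CN\xi^2$, so Lemma B.2 and (12) give the first bound. By (11),

$$
\nu\le\frac{2p}\Delta+\frac{2pd}n\le\frac4{\Delta\xi^{1/r}}+\frac4{n\xi^2}\le4\bar\kappa^4\rho(\bar\kappa).
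$$

*Case II: $p^2d\ell^4>N\Delta^2\xi^4$.* Take $s=\min(N,d)$. Then $\Pi=I$, $u_b=0$ and $\nu=d/\Delta$. By (11),

$$
2\bar\kappa^{-1/r}\ge p>\frac{n\Delta\xi^6}{2\ell^4}\ge2n\Delta\bar\kappa^6 .
$$

So the indicator in $\rho(\bar\kappa)$ equals one, and

$$
\nu\le\frac2{p\Delta\xi^2}\le\frac1{n\Delta^2\bar\kappa^8}\le\bar\kappa^4\rho(\bar\kappa).
$$

This proves (14).

**Step 6: part A.** Call the row of a change assigned to band $d$ *good* if

$$
\|u_b\|\le\|g_b\|/4,\qquad|\langle v_b,g_b\rangle|\le\|g_b\|^2/4,\qquad\|v_b\|^2\le\ell^2\nu .
$$

For a good row, $\widehat g_b=g_b+u_b+v_b$ satisfies $\langle\widehat g_b,g_b\rangle\ge\|g_b\|^2/2$. The direction $T_d^*\widehat g_b/\|\widehat g_b\|$ has projected jump $\gamma=\langle\widehat g_b,g_b\rangle/\|\widehat g_b\|$. By (10) and $\nu\le C\bar\kappa^4h$,

$$
\gamma^{-2}\le C\,\frac{\|g_b\|^2+\ell^2\nu}{\|g_b\|^4}\le C\Big(\frac\ell{\kappa^2}+\frac{\ell^4\nu}{\kappa^4}\Big)\le C\ell^{-7}h . \tag{15}
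$$

So the change is served.

By (10) and (14), at most $CN/\ell^2$ assigned rows violate the first condition. Since $\Xi_3$ is independent of $\Pi$, (13) gives

$$
\mathbb E\langle v_b,g_b\rangle^2\le\sigma^2\|g_b\|^2,\qquad\mathbb E\sum_b\|v_b\|^2\le CN\nu .
$$

By Markov's inequality, the expected numbers of assigned rows violating the other two conditions are at most $CN\ell/(\Delta\kappa^2)\le CN/\ell^7$ and $CN/\ell^2$.

Summing over the bands, the expected number of changes that are not served is at most $CN/\ell$. Since $\mathcal K\ge N/18$, part A follows from (8).

**Step 7: part B.** Take $s=\min(N,d)$ in every band $d\le\xi^{-2}$. Then $u_b=0$ and

$$
\nu=d/\Delta\le(\Delta\bar\kappa^2)^{-1}\le\bar\kappa^4h .
$$

The hypothesis also gives $d\le\bar\kappa^{-2}\le\Delta^{2/3}$. So the independent summands of $v_b$ have norm at most $C\sqrt d\,\Delta^{-7/8}\le C\Delta^{-1/2}$. Inequality (16) below shows that, with probability at least $1-2n^{-3}$,

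$$
\|v_b\|^2\le\ell^2d/\Delta,\qquad|\langle v_b,g_b\rangle|\le C\ell\Delta^{-1/2}\|g_b\|\le\|g_b\|^2/4 .
$$

By a union bound, all assigned rows are good with probability at least $1-1/n$. Then (15) and (8) give $\operatorname{Err}_h=0$. ∎

### B.1 Technical results for the proof of Theorem 2

We use the following consequence of the matrix Bernstein inequality with intrinsic dimension (Tropp, 2015, Theorem 7.3.1). Let $W$ be a sum of independent centred matrices of norm at most $R$. Suppose that $\|\mathbb EWW^*\|\le v$, $\|\mathbb EW^*W\|\le v$ and $\mathbb E\|W\|_F^2\le nv$. Then

$$
\mathbb P\big(\|W\|>C(\sqrt{v\ell}+R\ell)\big)\le n^{-3}. \tag{16}
$$

No ambient dimension appears. The inequality therefore extends to Hilbert–Schmidt operators and to vectors in $\mathcal L^2$ by finite-dimensional compression.

**Lemma B.1.**

(i) We have $\Sigma/2\preceq S\preceq\Sigma$ and $\mathbb E\langle Z_j,f\rangle^2\le CS[f,f]$ for all $f$.

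(ii) We have $|\langle\mathbb ED_b^{(i)}-S\delta_b,f\rangle|\le C\Delta^{-1/2}S[f,f]^{1/2}$ for all $f$, $b$ and $i$.

(iii) With probability at least $1-1/n$, the following event $\mathcal A$ occurs:

$$
\big\|(S+\lambda)^{-1/2}(\widehat S-S)(S+\lambda)^{-1/2}\big\|^2\le C\ell n^{-1/3},\qquad\max_b\|D_b^{(0)}-\mathbb ED_b^{(0)}\|\le C\ell\Delta^{-1/2}.
$$

*Proof.* (i) By Hölder's and Markov's inequalities,

$$
\mathbb E\langle X,f\rangle^2\mathbf 1\{\|X\|>L\}\le c_0^2L^{-4/3}\Sigma[f,f]\le\Sigma[f,f]/2 .
$$

Also $\mathbb Ey_j^6\le(2c_0)^6$, so the second claim follows from the Cauchy–Schwarz inequality.

(ii) Since $\mathbb E[\varepsilon_j\mid X_j]=0$, we have $\mathbb E\,y_j\widetilde X_j=S\beta_j^*$. Clipping gives $\mathbb E|y_j-\widetilde y_j|^{6/5}\le C\Delta^{-3/5}$. By Hölder's inequality with exponents $6$ and $6/5$,

$$
|\langle\mu_j-S\beta_j^*,f\rangle|\le C\Delta^{-1/2}S[f,f]^{1/2}.
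$$

A block contains at most one change. Its average slope over one fold therefore differs from its overall average by at most $C/\Delta$ in norm. As $\|S\|\le1$, the claim follows.

(iii) Apply (16). For the first bound, $\|(S+\lambda)^{-1/2}\widetilde X_j\|^2\le L^2/\lambda$. So we may take $R=v=C/(n\lambda)$, and $\mathbb E\|W\|_F^2\le C/(n\lambda^2)\le nv$. For the second bound, take $v=C/\Delta$ and $R=C\Delta^{-7/8}$. ∎

**Lemma B.2.** Let $Y_i=\Theta_i+\Xi_i$, $i=1,2$, be independent $a\times a'$ matrices with $a\le a'\le n$ and deterministic $\Theta_i$. Suppose each $\Xi_i$ satisfies the inequality in (13) and is a sum of independent centred matrices of norm at most $\sigma\sqrt a$. Let $\Theta_0$ be deterministic, of rank at most $p$, with $\|\Theta_i-\Theta_0\|_F\le e$. Let $\Pi$ project on the $\min(2p,a)$ leading eigenvectors of $G=Y_1Y_2^\top+Y_2Y_1^\top$. Then, with probability at least $1-4n^{-3}$,

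$$
\|(I-\Pi)\Theta_0\|_F^2\le C\big(e^2+p\sigma^2\ell^2\sqrt{aa'}\big).
$$

The bound does not involve the singular values of $\Theta_0$. This is why the jumps may have different sizes.

*Proof.* Assume $2p<a$, since otherwise $\Pi=I$. For a fixed matrix $M$, (13) bounds the two variance norms of $\Xi_iM$ by $\sigma^2\|M\|_F^2$ and $\sigma^2a\|M\|^2$. So by (16), with probability at least $1-n^{-3}$,

$$
\|\Xi_iM\|\le C\sigma\ell\,\|M\|\sqrt{\max(a,\operatorname{rank}M)}. \tag{17}
$$

Let $P$ project $\mathbb R^{a'}$ on the span of the rows of $\Theta_0,\Theta_1,\Theta_2$. Its rank is at most $3a$. Apply (17) to $\Xi_1P$, $\Xi_2P$ and $\Xi_2$. Then apply it to $\Xi_1$ with $M=(I-P)\Xi_2^\top$, conditionally on $\Xi_2$. This gives

$$
z:=6\|\Xi_1P\|^2+6\|\Xi_2P\|^2+2\|\Xi_1(I-P)\Xi_2^\top\|\le C\sigma^2\ell^2\sqrt{aa'} .
$$

For a unit vector $v\in\mathbb R^a$, put $x_0=\Theta_0^\top v$ and $x_i=(\Theta_i-\Theta_0)^\top v+P\Xi_i^\top v$. Then

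$$
v^\top Gv=2\langle x_0+x_1,\,x_0+x_2\rangle+2v^\top\Xi_1(I-P)\Xi_2^\top v .
$$

The first term on the right differs from $2\|x_0\|^2$ by at most $\|x_0\|^2+3\|x_1\|^2+3\|x_2\|^2$. Set $E=6\sum_{i=1}^2(\Theta_i-\Theta_0)(\Theta_i-\Theta_0)^\top$, so that $\operatorname{tr}E\le12e^2$. We obtain

$$
\Theta_0\Theta_0^\top-E-zI\ \preceq\ G\ \preceq\ 3\Theta_0\Theta_0^\top+E+zI . \tag{18}
$$

By the upper bound in (18) and Weyl's inequality, the $(2p+1)$-th eigenvalue of $G$ is at most $\operatorname{tr}E/p+z$.

Let $Q$ project on the column space of $(I-\Pi)\Theta_0$. Its rank is at most $p$, and its range lies in that of $I-\Pi$. Hence $Q\Theta_0=(I-\Pi)\Theta_0$ and $\operatorname{tr}(QG)\le\operatorname{tr}E+pz$. The lower bound in (18) now gives

$$
\|(I-\Pi)\Theta_0\|_F^2=\operatorname{tr}(Q\Theta_0\Theta_0^\top)\le\operatorname{tr}(QG)+\operatorname{tr}E+pz\le24e^2+2pz .\qquad∎
$$
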